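\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\Mat}{\mathcal{M}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Disaggregating Demand:\\ Individual Valuations from an Aggregate Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{aggregate demand oracle} takes prices on $n$ indivisible goods and reports how many of the $m$ buyers want each good. Paes Leme and Wong showed that this suffices to compute Walrasian prices. We ask whether it also reveals the individual buyers, and we show that it does in smoothed markets with strictly submodular gross substitute valuations.

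Suppose that each buyer's integer valuation is shifted on each good by an independent random integer with a large enough \emph{constant} number of bits. Suppose also that $n$ is large and $m\log M\le 2^{cn}$, where $M$ bounds the marginal values and $c>0$ is a small constant. Then, with probability $1-2^{-\Omega(n)}$, a polynomial time algorithm lists the buyers and answers every value query about each of them. It therefore computes an optimal allocation and the VCG payments. This holds even when each marginal value is shared by exponentially many buyers. The main tool is a test, built on the beta invariant of a matroid, in which the rest of the population cancels out.

For arbitrary valuations, we simulate the demand oracle of a buyer who has no ties with the others, given her values for single goods, at a cost independent of $m$.
\end{abstract}

\section{Introduction}

\subsection{What does a total conceal?}

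A seller who posts prices usually learns how much of each good is wanted, without learning who wants it or together with what. It is natural to think of such totals as a coarse summary of the market, and as one that keeps individual preferences private.

Paes Leme and Wong \cite{PW} formalized this view with the \emph{aggregate demand oracle}, and proved that it is enough to compute Walrasian prices in polynomial time. They place it at the weak end of a hierarchy whose other members are the per-buyer demand and value oracles. They also remark that these per-buyer oracles cannot be recovered from it, and that it cannot be used to compute an allocation. In the worst case this is correct, as Section \ref{sec:limits} confirms. We ask whether it is typical:
\begin{center}
\emph{Does a large population hide its members from an aggregate demand oracle?}
\end{center}
The oracle carries no names, so we refer to a buyer by her \emph{signature}, the list of her values for the $n$ single goods.

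There is a known reason for the answer to be negative in generic markets. Sher and Kim \cite{SK} showed that the distribution of combinatorial valuations is generically identified by aggregate demand. Generic real numbers, however, give every buyer marginal values that nobody else has. When values are bounded integers and the population is large, a given marginal value is shared by many buyers. One would expect a crowd to provide cover in this situation.

We model it as follows. An adversary chooses integer valuations. Each buyer's value for each good is then shifted by an independent random integer from $\{1,\dots,N\}$, and we call her \emph{$N$-smoothed}. The range $N$ may be a constant while the number $m$ of buyers grows. If all buyers start from the same valuation, then each marginal value of each buyer is shared by about $m/N$ others. Our main result is that gross substitute buyers with strictly decreasing marginal values are exposed all the same. Throughout, a buyer wants at most one unit of each good, $M$ bounds the marginal values, and $c>0$ is a small absolute constant.

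\begin{theorem*}[informal]
Suppose that all buyers have $N$-smoothed, strictly submodular, gross substitute valuations, where $N\ge 2^{64}$ and $mN\log M\le N^{cn}$. With probability $1-N^{-cn}$, we can list all signatures and answer every value query about every buyer, in $\poly(m,n,\log M)$ time, from the aggregate demand oracle alone.
\end{theorem*}

In these markets the aggregate demand oracle is as strong as the value oracle, up to polynomial factors. In particular it yields an optimal allocation and the VCG payments. The population may be exponential in the number of goods, and the algorithm only posts prices that are multiples of $1/4$.

\subsection{Singling out one buyer}

Listing everybody takes time at least $m$. Suppose instead that we know the signature of one buyer and want her value for a bundle. This can be done with far fewer than $m$ queries, and only that buyer has to be smoothed.

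\begin{theorem*}[informal]
In a gross substitutes market, let one buyer be strictly submodular and $N$-smoothed, where $N\ge 2^{10}$ and $mN\log M\le N^{cn}$. Given her signature, we can compute her value for any fixed bundle, with probability $1-N^{-cn}$, using $m^{O(1/\log N)}\cdot\poly(n,\log M)$ aggregate demand queries.
\end{theorem*}

Ten random bits per good thus suffice for polynomial time, and $O(1/\epsilon)$ bits reduce the dependence on the population to $m^{\epsilon}$. The other buyers may be chosen by an adversary who knows everything except her noise. The bound on the population is optimal up to the constant $c$, because $N^n$ other buyers can hide her. Strict submodularity cannot be dropped either: without it, $N^3$ other buyers can hide her.

For general valuations we have a result under a stronger assumption on ties. Call a buyer \emph{distinctive} if no other buyer is ever willing to pay the same amount as she is for the same change of bundle.

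\begin{theorem*}[informal]
In a market with arbitrary valuations, given the signature of a distinctive buyer, we can answer a value query about her with $O(n^2\log M)$ aggregate demand queries, and a demand query at integer prices with $O(n^3+n^2\log M)$.
\end{theorem*}

\subsection{Our algorithms and techniques}

\paragraph{General valuations without ties (Section \ref{sec:general}).}
When only two prices vary, the price at which a buyer starts to demand one good is a piecewise linear function of the other price, with at most three pieces. A distinctive buyer has the lines of these pieces to herself, so binary search can follow her along them. Changing one price at a time, we follow her to any price vector.

\paragraph{One gross substitutes buyer in a crowd (Section \ref{sec:crowd}).}
In a crowd, an indifference between two bundles identifies nobody. We follow a rarer event, which we call an \emph{apex}: prices at which the buyer would take any one of $r$ given goods, or none of them. For $r=\Theta(\log m/\log N)$, it is unlikely that another buyer is indifferent among many of these goods in a comparably connected way. Many other buyers still have smaller indifferences at those prices, and the oracle adds all of them up.

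We remove them with matroid theory. Each buyer's demand set defines a matroid, and the oracle evaluates the sum of the rank functions. The signed beta invariant is linear in the rank function and vanishes on disconnected matroids. A bound of Speyer shows that the matroid of another buyer is rarely connected. What remains is the invariant of our buyer, and a theorem of Brylawski lets us recognize an apex from it. We then show how to carry an apex from one bundle to a neighboring one. The $r$ goods can split into two groups on the way, and the gross substitutes condition guarantees that each group still forms an apex.

\paragraph{Listing the population (Section \ref{sec:list}).}
A highest bidder for the first good can be isolated in spite of ties, which gives her signature. We simulate her, subtract her from the total, and repeat. Each simulation uses the original oracle, so the costs do not compound.

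\paragraph{Limits (Section \ref{sec:limits}).}
Our impossibility results exchange parts of the valuations of two buyers without changing aggregate demand.

\subsection{Comparison to related work}

\paragraph{Identification from aggregate demand.}
The closest earlier work is that of Sher and Kim \cite{SK}. The insight that demand for single items generically determines the distribution of valuations for bundles is theirs. Section \ref{sec:general} should be read as an algorithmic counterpart, with explicit query bounds and a simulation of demand queries. Sections \ref{sec:crowd} and \ref{sec:list} treat markets that are far from generic. Dunker, Hoderlein and Kaido \cite{DHK} study identification when tastes have a density.

\paragraph{Learning from demand queries.}
Blumrosen and Nisan \cite{BN} simulate a buyer's value oracle from her own demand oracle. Goldberg, Lock and Marmolejo-Coss\'io \cite{GLM} recover a population of \emph{unit-demand} buyers from $O(mn\log M)$ aggregate queries, with no assumption on ties. A unit-demand buyer is determined by her signature, so the problem of Section \ref{sec:crowd} does not arise for them. In Section \ref{sec:list} we borrow their procedure for finding and removing one signature at a time. For general strong substitutes they learn the total demand as a list of positive and negative bids, without assigning the bids to buyers.

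\paragraph{Tropical geometry and matroids.}
In the language of Baldwin and Klemperer \cite{BK}, aggregation multiplies tropical polynomials. Our problem is then a tropical analogue of the black-box factorization of Kaltofen and Trager \cite{KT}, and restricting to two variables, as in Section \ref{sec:general}, is in their spirit. Lin and Tran \cite{LT} factor certain explicitly given tropical polynomials. The beta invariant is due to Crapo \cite{Crapo}. Ardila, Benedetti and Doker \cite{ABD} showed that its signed version gives the coefficients of a matroid polytope as a signed Minkowski sum of simplices, which is the linearity that we exploit. That a few coarse attributes can jointly identify a person is familiar from the work of Narayanan and Shmatikov \cite{NS}, where individual records are available.

\subsection{Conclusion and Discussion}

The algorithms of \cite{PW} use little information about individuals. Our results show that the oracle they use can nevertheless contain all of that information, in an efficiently accessible form. The results are asymptotic and the constants are far from practical. They use the oracle as defined in \cite{PW}: counts are exact, the population is fixed, and prices may be negative. We do not know the smallest $N$ that suffices, whether the factor $m^{O(1/\log N)}$ is necessary, or whether strict submodularity is enough without gross substitutes.

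\section{Preliminaries}

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. For $S\subseteq[n]$ we write $\one_S$ for its indicator vector, $S+j$ and $S-j$ for adding and removing an element, $p(S)$ for $\sum_{j\in S}p_j$, and $p_S$ for the restriction of $p$ to $S$. We drop braces around small sets and put $v(j\mid S)=v(S+j)-v(S)$. Logarithms are binary unless a base is shown.

\subsection{Markets and oracles}

There are $n$ goods and $m$ buyers. Buyer $i$ has a valuation $v_i:2^{[n]}\to\Z$ with $v_i(\emptyset)=0$. Her \emph{signature} is $(v_i(1),\dots,v_i(n))$, and her \emph{demand set} at prices $p\in\R^n$ is
$$D(v_i,p)=\arg\max_{S\subseteq[n]}\; v_i(S)-p(S).$$
A \emph{value query} asks for $v_i(S)$, and a \emph{demand query} asks for a member of $D(v_i,p)$.

\begin{definition}[Aggregate demand oracle \cite{PW}]
On input $p\in\R^n$, the oracle returns $d(p)=\sum_i\one_{S_i}$ for some bundles $S_i\in D(v_i,p)$ of its choice.
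\end{definition}

The algorithm knows an integer $M\ge2$ with $|v_i(j\mid S)|\le M$ for all $i,j,S$. Put $H=M+1$. A good priced at $H$ or more is never demanded, and a good priced at $-H$ or less always is. In particular, one query reveals $m$.

When we discuss allocations, there is one unit of each good and $m\ge2$. An \emph{optimal allocation} is a partition $(S_1,\dots,S_m)$ of $[n]$ that maximizes $\sum_iv_i(S_i)$. The \emph{VCG payment} of buyer $i$ is the optimal welfare without her, minus $\sum_{i'\ne i}v_{i'}(S_{i'})$.

Given $R\subseteq[n]$ and the prices outside $R$, the \emph{reduced valuation} of $v$ on $R$ is
$$u(X)=\bar u(X)-\bar u(\emptyset),\qquad\text{where}\quad \bar u(X)=\max_{Y\subseteq[n]\setminus R}\;v(X\cup Y)-p(Y).$$
Its marginal values are also bounded by $M$, and $D(u,p_R)=\{Y\cap R:Y\in D(v,p)\}$.

\subsection{Gross substitutes}

A valuation is \emph{gross substitutes} (GS) if, whenever $S\in D(v,p)$ and $p'\ge p$, some bundle in $D(v,p')$ contains all the goods of $S$ whose prices did not change. For distinct $j,k\notin S$, let
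$$\delta_{jk}(S)=v(j\mid S)-v(j\mid S+k).$$
This quantity is symmetric in $j$ and $k$. We use the following standard facts about a GS valuation $v$ \cite{Murota,survey}.

\begin{itemize}
\item[(G1)] $v$ is submodular. Its reduced valuations, its sum with an additive function, and its \emph{complement} $v^*(X)=v([n]\setminus X)-v([n])$ are GS.
\item[(G2)] A bundle is demanded if it cannot be improved by adding, removing or swapping one good. A demanded bundle can be found with $O(n^2)$ value queries. An optimal allocation among GS buyers can be found in polynomial time from value queries.
\item[(G3)] For every $p$, the function $X\mapsto\max\{|Y\cap X|:Y\in D(v,p)\}$ is the rank function of a matroid. For every $p$ and $\kappa$, the maximizers of $v(X)-p(X)$ among sets of size $\kappa$ are the bases of a matroid $\Mat_\kappa(v,p)$.
\item[(G4)] $\delta_{jl}(S)\ge\min\{\delta_{jk}(S),\delta_{lk}(S)\}$ for all distinct $j,k,l\notin S$.
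\end{itemize}

We call $v$ \emph{strict} if it is strictly submodular, that is, if every $\delta_{jk}(S)$ is positive. Subtracting $\binom{|S|}{2}$ from any GS valuation gives a strict GS valuation.

\begin{definition}[Smoothed buyer]
A buyer is \emph{$N$-smoothed} if her valuation is $v(S)=v^0(S)+w(S)$, where $v^0$ is a fixed integer valuation and $w_1,\dots,w_n$ are uniform in $[N]$, independently of each other and of the other buyers.
\end{definition}

The algorithm knows $N$ but not $v^0$, and the bound $M$ holds for every outcome of $w$. The noise affects neither strictness nor the GS property.

\subsection{The beta invariant}

Let $\rho$ be the rank function of a matroid and let $Q$ be a set of at least two of its elements. The \emph{signed beta invariant} of $Q$ is
$$\tb(Q)=\sum_{X\subseteq Q}(-1)^{|X|+1}\rho(X).$$

\begin{theorem}[Crapo \cite{Crapo}, Brylawski \cite{Bry}]\label{thm:beta}
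The number $(-1)^{\rho(Q)+1}\tb(Q)$ is nonnegative. It is positive if and only if the restriction of the matroid to $Q$ is connected. If it equals $1$, then this restriction is series-parallel, and hence representable over $\mathbb{F}_2$.
\end{theorem}

We also need Speyer's bound on the number of vertices of a tropical linear space. A short proof is included in the appendix.

\begin{lemma}[Speyer \cite{Speyer}]\label{lem:speyer}
Let $u$ be a GS valuation on $q\ge2$ goods. The price vectors $z$ for which $\Mat_\kappa(u,z)$ is connected lie on at most $\binom{q-2}{\kappa-1}$ lines parallel to the all-ones vector.
\end{lemma}

\section{Individual Demand for General Valuations without Ties in $\widetilde O(n^3)$ Queries}\label{sec:general}

In this section the valuations are arbitrary, and the buyer of interest is buyer $1$.

\begin{definition}[Distinctive buyer]
Buyer $1$ is \emph{distinctive} if $v_1(X)-v_1(Y)\ne v_i(X')-v_i(Y')$ whenever $i\ne1$ and $\one_X-\one_Y=\one_{X'}-\one_{Y'}\ne0$.
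\end{definition}

\paragraph{Two goods.}
Suppose that the only goods are $j$ and $k$, and that $k$ costs $t$. Buyer $i$ takes $j$ if its price is below the \emph{threshold}
$$\tau_i(t)=\max\{v_i(j),\,v_i(jk)-t\}-\max\{0,\,v_i(k)-t\},$$
and leaves it if its price is above. The threshold equals $v_i(j)$ for $t\ge M$ and $v_i(j\mid k)$ for $t\le-M$. If these two numbers agree, it is constant. Otherwise it bends at $t=v_i(k)$ and at $t=v_i(k\mid j)$. Between the bends its slope is $+1$ if $v_i(k)$ is the larger one, and $-1$ if not.

A piece of slope $+1$ has intercept $v_i(j)-v_i(k)$, and a piece of slope $-1$ has intercept $v_i(jk)$. So if buyer $1$ is distinctive, a line that contains a piece of her graph contains no piece of any other graph.

\begin{lemma}\label{lem:two}
In a market with two goods, given $a=v_1(j)$ for a distinctive buyer, $O(\log M)$ queries determine $\tau_1$. If $\tau_1$ is not constant, they also determine $v_1(k)$.
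\end{lemma}

\begin{proof}
We only use $t\in\Z+\frac13$. The fractional part of $\tau_i(t)$ is then $0$, $\frac13$ or $\frac23$, according to whether the slope at $t$ is $0$, $+1$ or $-1$. Let $\ell$ be a line with one of these slopes and an integer intercept. Call $\ell$ \emph{occupied at $t$} if some $\tau_i$ coincides with $\ell$ near $t$. This happens exactly when $d_j$ differs at the two prices $p_j=\ell(t)\pm\frac16$, so two queries decide it.

Only buyer $1$ occupies the horizontal line at height $a$. A binary search either shows that $\tau_1$ is constant or finds its right bend $t_0$. Let $\ell$ be the line of slope $+1$ through $(t_0,a)$. If her middle piece has slope $+1$, then $\ell$ is occupied at $t_0-\frac23$ and not at $t_0+\frac13$. Conversely, if we observe this pattern, then some graph follows $\ell$ up to $(t_0,a)$ and continues horizontally at height $a$. That graph must be hers. We therefore know the line of her middle piece, and a binary search along it finds the left bend. The slope tells us which bend is $v_1(k)$.
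\end{proof}

\begin{theorem}\label{thm:general}
Given the signature of a distinctive buyer, a value query about her can be answered with $O(n^2\log M)$ aggregate demand queries. A demand query at prices in $\frac1K\Z^n$ can be answered with $O(n^3+n^2\log(KM))$ aggregate demand queries. Both algorithms run in polynomial time.
\end{theorem}

\begin{proof}
Her marginal value $v_1(j\mid S)$ is her threshold for $j$ when the goods of $S$ cost $-H$ and the other goods cost $H$. Start with all prices at $H$, where the threshold is the known number $v_1(j)$. Move the prices of the goods $k\in S$ to $-H$, one at a time. In each move the reduced valuations on $\{j,k\}$ have the form $v_i(S'\cup X)-v_i(S')$, so she is distinctive in the reduced market, and Lemma \ref{lem:two} updates her threshold. A value is a sum of at most $n$ marginal values, which proves the first claim.

For a demand query, multiply valuations and prices by $K$, so that we may assume $p\in\Z^n$. Let $\hat p_l=p_l+5^{-l}$. She has a unique demanded bundle at $\hat p$. It is also demanded at $p$, since the perturbation sums to less than $1$. To decide whether it contains $j$, start from the prices $H+5^{-l}$, move each price other than that of $j$ to its value in $\hat p$, and compare her final threshold with $\hat p_j$.

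We must check that she is distinctive in each reduced market on $\{j,k\}$. Suppose that there is a tie with buyer $i$, and let $X,Y,X',Y'$ be full bundles that attain the four reduced values involved. Put $\epsilon=\one_X-\one_Y-\one_{X'}+\one_{Y'}$, so that $\epsilon_j=\epsilon_k=0$ and $|\epsilon_l|\le2$. The tie says that
$$v_1(X)-v_1(Y)-v_i(X')+v_i(Y')=\sum_{l\ne j,k}\epsilon_l\,\pi_l,$$
where $\pi_l\in\Z+5^{-l}$ is the current price of $l$. Hence $\sum_l\epsilon_l5^{-l}$ is an integer. The last nonzero $\epsilon_l$ would have to be divisible by $5$, so $\epsilon=0$. The tie is then a tie in the original market, a contradiction. The reduced valuations are multiples of $5^{-n}$, so each of the fewer than $n^2$ calls to Lemma \ref{lem:two} costs $O(n+\log(KM))$ queries.
\end{proof}

\begin{corollary}
If all buyers are distinctive, strict and GS, then an optimal allocation and the VCG payments can be computed from the aggregate demand oracle in $\poly(n,\log M)$ time, with the winners named by their signatures.
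\end{corollary}

\begin{proof}
For each good $j$, price the other goods at $H$ and find the $\min(m,n+1)$ largest values $v_i(j)$ by binary search. By strictness, Lemma \ref{lem:two} extends each of these values to a full signature.

In an optimal allocation, the owner of $j$ is one of the $n$ buyers with the largest $v_i(j)$. Otherwise one of those $n$ buyers receives nothing, and by submodularity, giving $j$ to her raises welfare. The buyers we found therefore include all winners, both in the whole market and after any one buyer is removed. Apply (G2) to these at most $n(n+1)$ buyers, using Theorem \ref{thm:general} for value queries.
\end{proof}

\section{One Gross Substitutes Buyer in a Large Crowd}\label{sec:crowd}

In this section all buyers are GS. Buyer $1$ is strict and $N$-smoothed, with valuation $v=v^0+w$. The other valuations are fixed.

\paragraph{An obstacle.}
Once $m$ is much larger than $N$, the lines used in Lemma \ref{lem:two} can all be occupied by other buyers. We see many graphs leave the line that we are following, and we cannot tell which one is hers. We need a feature that involves many coordinates of $w$ at once, and a way to detect it in a sum.

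\subsection{Cancelling the crowd}

Let $\rho_i^p(X)=\max\{|Y\cap X|:Y\in D(v_i,p)\}$ be the rank function from (G3), and let $\tb_i^p$ be its signed beta invariant. The oracle evaluates the sum of these rank functions, however it breaks ties.

\begin{lemma}\label{lem:rank}
For $p\in\frac12\Z^n$ and $X\subseteq[n]$, we have $\sum_i\rho_i^p(X)=\sum_{j\in X}d_j(p-\frac14\one_X)$.
\end{lemma}

\begin{proof}
Let $Y\in D(v_i,p)$ maximize $|Y\cap X|$. Adding, removing or swapping one good increases $|Y\cap X|$ by at most $1$. A move that does increase it leaves $D(v_i,p)$, and so loses at least $\frac12$ in utility at $p$. By (G2), $Y$ is demanded at $p-\epsilon\one_X$ for all $\epsilon\in[0,\frac12]$. On this interval the buyer's best utility is therefore linear in $\epsilon$, with slope $\rho_i^p(X)$. The utility of a bundle $Y'$ demanded at $\epsilon=\frac14$ is a linear function that touches this one from below at an interior point. Its slope $|Y'\cap X|$ must be the same.
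\end{proof}

By linearity, $2^{|R|}$ queries give $\sum_i\tb_i^p(Q)$ for all $Q\subseteq R$. At random prices, a fixed buyer rarely contributes to this sum.

\begin{lemma}\label{lem:rare}
Fix a buyer $i\ne1$, a set $Q$ of $q\ge2$ goods, the prices outside $Q$, and $z\in\R^Q$. If $p_Q=z+w_Q$, then $\Pr[\tb_i^p(Q)\ne0]\le N(2/N)^q$.
\end{lemma}

\begin{proof}
Let $u$ be the reduced valuation of buyer $i$ on $Q$. The bases of the restriction of $\rho_i^p$ to $Q$ are the largest members of $D(u,p_Q)$. This restriction is therefore $\Mat_\kappa(u,p_Q)$ for some $\kappa$. If $\tb_i^p(Q)\ne0$, it is connected by Theorem \ref{thm:beta}. Summing Lemma \ref{lem:speyer} over $\kappa$, we see that $p_Q$ then lies on one of at most $2^{q-2}$ fixed lines. Each line contains at most $N$ of the $N^q$ equally likely values of $p_Q$.
\end{proof}

\subsection{A test for apexes}

From now on $R$ is a set of $r\ge5$ goods, and a subset $Q\subseteq R$ is \emph{large} if $|Q|\ge2r/5$. Lemma \ref{lem:rare} lets us read the invariants of buyer $1$ only on large sets. These turn out to be enough to recognize the one matroid that we need. Say that $R$ is \emph{parallel} in a matroid if every nonempty subset of $R$ has rank $1$.

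\begin{lemma}\label{lem:parallel}
In any matroid, $R$ is parallel if and only if $\tb(Q)=1$ for every large $Q\subseteq R$.
\end{lemma}

\begin{proof}
If $R$ is parallel, then $\tb(Q)=\sum_{\emptyset\ne X\subseteq Q}(-1)^{|X|+1}=1$.

For the converse, apply Theorem \ref{thm:beta} to $\tb(R)=1$. The restriction to $R$ is connected, its rank $\kappa$ is odd, and it is represented by nonzero vectors of $\mathbb{F}_2^\kappa$. If $\kappa=1$ we are done. Suppose that $\kappa\ge3$. A uniformly random nonzero linear functional vanishes on a given nonzero vector with probability $(2^{\kappa-1}-1)/(2^\kappa-1)\ge3/7$. So some set of at least $3r/7$ elements has rank less than $\kappa$. Extend it to a set $Q\subseteq R$ of rank exactly $\kappa-1$. Then $Q$ is large and has even rank, so $\tb(Q)\le0$ by Theorem \ref{thm:beta}. This is a contradiction.
\end{proof}

\begin{definition}[Apex]
Let $u$ be the reduced valuation of buyer $1$ on $R$ at prices $p$. We call $p$ an \emph{apex for $R$} if $u(l)=p_l$ for all $l\in R$, and $u(jl)<p_j+p_l$ for all distinct $j,l\in R$.
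\end{definition}

Since $u$ is submodular, this says that $D(u,p_R)$ consists exactly of the empty set and all singletons.

\medskip\noindent
\textsc{ApexTest}$(p,R)$, for $p\in\frac12\Z^n$. Say that a price vector $p'$ \emph{passes} if $\sum_i\tb_i^{p'}(Q)=1$ for all large $Q\subseteq R$. Accept if $p$ passes and $p+\frac12\one_R$ does not.
\medskip

The test makes $2^{r+1}$ queries. We call it \emph{disturbed} if, in one of the sums that it evaluates, a term with $i\ne1$ is nonzero.

\begin{lemma}\label{lem:test}
An undisturbed test accepts if and only if $p$ is an apex for $R$. If the prices outside $R$ and the vector $p_R-w_R$ are fixed, then the test is disturbed with probability at most $2mN\cdot2^r(2/N)^{2r/5}$, for any $N\ge2$.
\end{lemma}

\begin{proof}
In an undisturbed test, Lemma \ref{lem:parallel} shows that a price vector passes exactly when $R$ is parallel for buyer $1$. This means that $u$ demands every singleton and no larger set. If $p$ passes, the singletons have a common utility $\lambda\ge0$, which is a multiple of $\frac12$. If $\lambda\ge\frac12$, then $p$ is not an apex and $p+\frac12\one_R$ also passes. If $\lambda=0$, then $p$ is an apex and only the empty set is demanded at $p+\frac12\one_R$. Finally, every apex passes.

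For the second claim, take a union bound over the two price vectors, the other buyers and the large sets $Q$. For each of them, condition on $w_{R\setminus Q}$ and apply Lemma \ref{lem:rare}.
\end{proof}

\subsection{Carrying an apex to a neighboring bundle}

Fix a bundle $S$ and a good $k\notin S$. For $l\notin S+k$, write
$$a_l=v(l\mid S),\qquad b_l=v(l\mid S+k),\qquad t^*=v(k\mid S),\qquad t_l=v(k\mid S+l).$$
Then $a_l-b_l=t^*-t_l=\delta_{lk}(S)\ge1$. For $t\in\Z+\frac12$, define
$$T_l(t)=\begin{cases}
a_l & \text{if } t>t^* \quad(\text{$l$ is \emph{high}}),\\
a_l-t^*+t\;=\;b_l-t_l+t & \text{if } t_l<t<t^* \quad(\text{$l$ is \emph{middle}}),\\
b_l & \text{if } t<t_l \quad(\text{$l$ is \emph{low}}).
\end{cases}$$
We call these three cases the \emph{types} of $l$. For $R$ disjoint from $S+k$, let $\langle R,t,z\rangle$ denote the prices that are $-H$ on $S$, $t$ on $k$, $z$ on $R$, and $H$ elsewhere.

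\begin{lemma}\label{lem:types}
If $\langle R,t,z\rangle$ is an apex for $R$, then $z_l=T_l(t)$ for all $l\in R$. The converse holds whenever all goods of $R$ have the same type at $t$.
\end{lemma}

\begin{proof}
Put $\lambda=t^*-t$ and abbreviate $\delta_{jl}(S)$ to $\delta_{jl}$. Up to a common additive constant, the reduced valuation on $R$ takes the values
\begin{align*}
\bar u(\emptyset)&=\lambda^+,\qquad \bar u(l)=a_l+(\lambda-\delta_{lk})^+,\\
\bar u(jl)&=a_j+a_l+\max\{-\delta_{jl},\;\lambda-\delta_{jk}-\delta_{lk}-\delta_{jl}(S+k)\}.
\end{align*}
Hence $u(l)=T_l(t)$, which gives the first claim. For the second we need $u(jl)<u(j)+u(l)$. Equivalently, both terms of the maximum must be smaller than
$$\sigma=(\lambda-\delta_{jk})^++(\lambda-\delta_{lk})^+-\lambda^+.$$
\begin{itemize}
\item If $j$ and $l$ are high, then $\lambda<0$ and $\sigma=0$. Both terms are negative by strictness.
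\item If they are middle, then $0<\lambda<\min\{\delta_{jk},\delta_{lk}\}$ and $\sigma=-\lambda$. The first term is smaller than $\sigma$ by (G4). The second is smaller because $2\lambda<\delta_{jk}+\delta_{lk}$.
\item If they are low, then $\lambda>\max\{\delta_{jk},\delta_{lk}\}$ and $\sigma=\lambda-\delta_{jk}-\delta_{lk}$. By (G4) we have $\lambda+\delta_{jl}>\delta_{jk}+\delta_{lk}$, which handles the first term. The second is smaller because $\delta_{jl}(S+k)>0$.\qedhere
\end{itemize}
\end{proof}

For the rest of this subsection we assume that tests are \emph{truthful}, meaning that they accept exactly the apexes.

\paragraph{The procedure \textsc{Follow}.}
Suppose that all goods of $R$ have the same known type at $t_0$, and that we know the numbers $T_l(t_0)$. Extend them to linear functions $z_l(t)$, with slope $1$ if the type is middle and slope $0$ otherwise. By Lemma \ref{lem:types}, $\langle R,t,z(t)\rangle$ is an apex as long as no good of $R$ has changed type. Once some $l$ has changed type, $z_l(t)\ne T_l(t)$ and it is not an apex. So a binary search over $t\in\Z+\frac12$ with $|t|\le M+\frac12$ finds the first change of type above or below $t_0$. We call this search \textsc{Follow}. It uses $O(\log M)$ tests.

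In particular, if we know $v(l\mid S)$ for all $l\in R$, then \textsc{Follow} downward from $M+\frac12$ returns $v(k\mid S)$. This works for any $S$ and $k$. Thus \emph{$r$ marginal values at a bundle give us any further marginal value at that bundle}.

The harder problem is to pass to another bundle. We define two tasks.
\begin{itemize}
\item \textsc{Up}$(S,k,j)$, for $j\notin S+k$: given $v(l\mid S)$ for all $l\notin S$, find $v(j\mid S+k)$.
\item \textsc{Down}$(S,k,j)$, for $j\notin S$: given $v(l\mid S+k)$ for all $l\notin S+k$, find $v(j\mid S)$.
\end{itemize}

\begin{lemma}\label{lem:step}
Let $B$ be a set of $2r$ goods outside $S\cup\{j,k\}$. With truthful tests, either task can be solved by at most $C4^r\log M$ tests on sets $R\subseteq B$, where $C\ge1$ is an absolute constant. Once $w_j$ and $w_k$ are fixed, the sets $R$ that are tested, the prices outside $R$, and the vectors $p_R-w_R$ do not depend on the rest of $w$.
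\end{lemma}

\begin{proof}
Below, $R$ ranges over the $r$-element subsets of $B$ in a fixed order.

\textsc{Up}. All goods are middle at $t^*-\frac12$, and we know their values $T_l$ there. For each $R$, \textsc{Follow} downward returns $\max_{l\in R}t_l$. Let $\hat t_l$ be the smallest of these results over the sets $R$ that contain $l$. Then $\hat t_l=t_l$ whenever $r-1$ other goods $l'\in B$ have $t_{l'}\le t_l$. This holds for at least $r+1$ goods of $B$.

To find such goods, put $z_l=a_l-t^*+\hat t_l$ and test $\langle R,-M-\frac12,z\rangle$ for each $R$. All goods are low at this price, so the test accepts exactly when $z_l=b_l$ on $R$. At least one set is accepted, and the first one gives $r$ marginal values at $S+k$. One more call to \textsc{Follow} gives $v(j\mid S+k)$.

\textsc{Down}. All goods are low at $-M-\frac12$. For each $R$, \textsc{Follow} upward returns $\min_{l\in R}t_l$. Let $\hat t_l$ be the largest of these results over the sets $R$ that contain $l$. As before, $\hat t_l=t_l$ for at least $r+1$ goods.

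For each $R$, put $t=\max_{l\in R}\hat t_l+\frac12$ and $z_l=b_l-\hat t_l+t$, and test $\langle R,t,z\rangle$. If $\hat t_l=t_l$ on $R$, then all goods of $R$ are middle at $t$ and the test accepts. Conversely, suppose that it accepts. Then $T_l(t)=z_l$ is not an integer, so each $l\in R$ is middle, and hence $\hat t_l=t_l$. For the first accepted set, \textsc{Follow} upward from $t$ returns $t^*=v(k\mid S)$. This gives the $r$ marginal values $a_l=b_l+t^*-t_l$ at $S$. If $j\ne k$, one more call to \textsc{Follow} gives $v(j\mid S)$.

For the last claim, note that changing $w_l$ for some $l\in B$ shifts $a_l$, $b_l$, $T_l$ and every tested price $z_l$ by the same amount. It changes neither the prices at which types change nor any quantity $\delta$. So it changes no answer of a truthful test. The noise outside $B\cup\{j,k\}$ plays no role.
\end{proof}

\subsection{The algorithm}

We solve each task on many disjoint sets $B$ and take a majority vote. Let
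$$\theta=8\,(2/N)^{2/5}.$$
Direct calculation gives $\theta\le N^{-1/20}$ for $N\ge2^{10}$, and $\theta\le N^{-1/3}$ for $N\ge2^{64}$.

\begin{theorem}\label{thm:crowd}
There is a deterministic algorithm for which the following holds, for every small enough absolute constant $c>0$. Let all buyers be GS, and let buyer $1$ be strict and $N$-smoothed, where $N\ge2^{10}$ and $mN\log M\le N^{cn}$. Given her signature and a bundle $X$, the algorithm makes
$$O(n^4\log M)\cdot(m\log M)^{O(1/\log N)}$$
aggregate demand queries at prices in $\frac14\Z^n$, and runs in $\poly(m,n,\log M)$ time. For each fixed $X$, it fails to return $v(X)$ with probability at most $n^3\theta^{n/13}\le N^{-cn}$.
\end{theorem}

\begin{proof}
Put $L=mN\log M$, so that $N\le L\le N^{cn}$ and in particular $n\ge1/c$. Let $r\ge5$ be the smallest integer with $\theta^{-r/10}\ge8CL$. Since $\theta\le N^{-1/20}$, we have $r=O(\log_NL)$. For small $c$ this gives $r\le n/50$. Let $h=\lfloor n/(5r)\rfloor$, so that $h\ge0.9\,n/(5r)$.

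\emph{One task.} Consider a task with $|S+k|\le\lceil n/2\rceil$ and correct input. At least $\lfloor n/2\rfloor-1\ge2rh$ goods lie outside $S\cup\{j,k\}$. Choose $h$ disjoint sets $B$ of $2r$ such goods by a fixed rule. Run Lemma \ref{lem:step} on each of them with \textsc{ApexTest}, and return the most frequent answer. A run that finds no accepted set answers $0$.

Condition on $w_j$ and $w_k$. Call $B$ \emph{bad} if one of the tests that its truthful run would make is disturbed. If $B$ is not bad, its actual run coincides with the truthful run and is correct. By Lemma \ref{lem:step}, whether $B$ is bad depends only on $w_B$, so these events are independent. By Lemmas \ref{lem:test} and \ref{lem:step}, each has probability at most
$$\eta=C4^r\log M\cdot2mN\,2^r(2/N)^{2r/5}=2CL\,\theta^r\le\tfrac14\,\theta^{0.9r}.$$
The vote can be wrong only if at least half of the sets are bad. This has probability at most
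$$2^h\eta^{h/2}\le\theta^{0.45\,rh}\le\theta^{0.081\,n}\le\theta^{n/13}.$$

\emph{Small bundles.} Let $|X|\le n/2$. The signature gives all marginal values at $\emptyset$. Add the goods of $X$ one at a time, and use \textsc{Up} to compute all marginal values at each new bundle. Summing the marginal values of the added goods gives $v(X)$. This takes at most $n^2/2$ tasks.

\emph{Large bundles.} If $|X|>n/2$, there may be too few goods outside $X$, so we pass to the market of complements $v_i^*$. Its buyers are GS and have the same bound $M$. The map $p\mapsto m\one_{[n]}-d(-p)$ is an aggregate demand oracle for it. The valuation $v^*$ is strict. It is also $N$-smoothed, because $-w_l$ differs by a constant from $N+1-w_l$, which is uniform in $[N]$.

Choose $X_0\subseteq X$ of size $\lfloor n/2\rfloor$. Compute $v(X_0)$ and all values $v(X_0-l)$ as above. This gives all marginal values of $v^*$ at $[n]\setminus X_0$, namely $v(X_0-l)-v(X_0)$ for $l\in X_0$. Remove the goods of $X\setminus X_0$ from $[n]\setminus X_0$ one at a time, using \textsc{Down} for $v^*$. The marginal values of the removed goods sum to
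$$v^*([n]\setminus X_0)-v^*([n]\setminus X)=v(X_0)-v(X).$$

\emph{Totals.} The algorithm performs at most $n^3$ tasks, and their list depends only on $X$. If each of them succeeds on its correct input, then the output is correct. So the failure probability is at most $n^3\theta^{n/13}\le n^3N^{-n/260}$. This is at most $N^{-cn}$ for small $c$, because $n\ge1/c$. Each task makes $O(n\,8^r\log M)$ queries, and $8^r=L^{O(1/\log N)}=O(1)\cdot(m\log M)^{O(1/\log N)}$. Each test takes time polynomial in $2^r$, $n$ and $\log(mM)$.
\end{proof}

\section{Listing the Buyers and Computing the Allocation}\label{sec:list}

We now remove the need to be given a signature. The next lemma adapts the search of \cite{GLM} from unit-demand buyers to strict ones. It uses no randomness.

\begin{lemma}\label{lem:find}
Let $U$ be a nonempty set of strict GS buyers. The signature of one of them can be found with $O(n\log M)$ evaluations of the function $F(z)=\sum_{i\in U}\rho_i^z(\{1\})$ at integer prices.
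\end{lemma}

\begin{proof}
If all goods except good $1$ cost $H$, then $F(z)$ counts the buyers of $U$ with $v_i(1)\ge z_1$. Use binary search to set $z_1=\max_{i\in U}v_i(1)$, and keep this price from now on.

Let the other prices be arbitrary, and suppose that $i\in U$ demands a bundle $Y$ that contains good $1$. Then $v_i(1\mid Y-1)\ge z_1\ge v_i(1)$. By strictness, $Y=\{1\}$ and $v_i(1)=z_1$, so $Y$ has utility $0$. By submodularity, such a bundle is demanded exactly when no single good has positive utility. Hence
$$F(z)=\bigl|\{i\in U:\ v_i(1)=z_1\text{ and }v_i(j)\le z_j\text{ for all }j\ge2\}\bigr|.$$
For $j=2,\dots,n$ in turn, use binary search to lower $z_j$ to the smallest integer that keeps $F$ positive. A buyer who is counted at the end was counted at stage $j$ with price $z_j$, and not with price $z_j-1$. So her signature is $z$.
\end{proof}

\begin{theorem}\label{thm:list}
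There is a deterministic algorithm for which the following holds, for every small enough absolute constant $c>0$. Let all buyers be strict, GS and $N$-smoothed, where $N\ge2^{64}$ and $mN\log M\le N^{cn}$. With probability at least $1-N^{-cn}$, the algorithm lists the signatures of all buyers and correctly answers every value query about each of them. It uses only the aggregate demand oracle, at prices in $\frac14\Z^n$. The listing and each value query take $\poly(m,n,\log M)$ time.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:crowd} to each buyer, conditioning on the noise of the others. We have $\theta\le N^{-1/3}$, $2^n\le N^{n/64}$ and $m\le N^{cn}$. So the probability that its algorithm errs for some buyer and some bundle is at most
$$m\,2^n\,n^3N^{-n/39}\le n^3N^{cn-n/100}\le N^{-cn}.$$
Assume that it never errs. Then a buyer's signature gives us her value oracle, also for adaptively chosen bundles.

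Let $U$ be the set of buyers not yet listed. To evaluate the function $F$ of Lemma \ref{lem:find}, obtain the sum over all buyers from Lemma \ref{lem:rank}, and subtract the terms of the listed buyers. By the same lemma, the term of a listed buyer is $1$ exactly when a bundle that she demands at $z-\frac14\one_{\{1\}}$ contains good $1$. By (G2), we can find such a bundle with $O(n^2)$ value queries. Lemma \ref{lem:find} then lists one more buyer. After $m$ rounds and $O(m^2n^3\log M)$ simulated value queries, the list is complete.
\end{proof}

Combining the theorem with (G2) gives:

\begin{corollary}
Under the assumptions of Theorem \ref{thm:list}, and with the same probability, an optimal allocation and the VCG payments can be computed from the aggregate demand oracle in $\poly(m,n,\log M)$ time, with the winners named by their signatures.
\end{corollary}

\section{When a Crowd Does Hide a Buyer}\label{sec:limits}

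Let $f(p)=\sum_i\max_S\,(v_i(S)-p(S))$. Consider the oracle that returns the unique aggregate demand at $p+(\epsilon,\epsilon^2,\dots,\epsilon^n)$ for all small enough $\epsilon>0$. This is a valid answer at $p$, and it equals $-\nabla f$ at the perturbed prices. With this oracle, two markets that have the same $f$ cannot be told apart by any number of queries.

\paragraph{Markets without noise.}
Write $(g_1,\dots,g_n)$, with $g_1>\dots>g_n$, for the strict GS valuation $v(S)=g_1+\dots+g_{|S|}$. Its contribution to $f$ is $\sum_s(g_s-p_{(s)})^+$, where $p_{(s)}$ is the $s$-th smallest price. So the markets
$$\{(6,3,1),\,(5,2,1)\}\qquad\text{and}\qquad\{(6,2,1),\,(5,3,1)\}$$
have the same $f$ and the same signatures. In an optimal allocation, the buyer with signature $(6,6,6)$ receives two goods in the first market and one good in the second. In the worst case, then, aggregate demand determines neither the valuations nor an optimal allocation.

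\paragraph{Population size and strictness.}
The next proposition shows that two further assumptions of Theorem \ref{thm:crowd} cannot be dropped.

\begin{proposition}
Let $n\ge4$, and consider any algorithm that receives the signature of buyer $1$ and makes any number of aggregate demand queries. In each of the following cases there is a GS market, with buyer $1$ being $N$-smoothed, in which the algorithm fails to output $v_1(\{1,2\})$ with probability at least $1/4$:
\begin{enumerate}
\item[(a)] all buyers are strict and $m=N^n+1$;
\item[(b)] strictness is not required and $m=N^3+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we give a set $J$ of goods and GS valuations $u_2,u_3$ with three properties. They have the same signature. They differ on $\{1,2\}$. Finally, replacing a valuation $u_2+w$ by $u_3+w$ changes $f$ by a function that depends on $w$ only through $w_J$.

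For (a), let $J=[n]$ and $u_h=(4,h,1,0,-1,\dots)$. The third property is vacuous.

For (b), let $J=\{1,2,3\}$. The buyer has three slots, worth $4$, $h$ and $1$, each holding one good. The first two accept only goods of $J$, and the last accepts any good. Let $u_h(S)$ be the value of the best assignment of $S$ to the slots. Such assignment valuations are GS \cite{survey}. Put $\pi=p-w$, and let $\pi_{(1)}\le\pi_{(2)}\le\pi_{(3)}$ be its coordinates on $J$. Consider the best utility that the buyer can obtain with exactly $s$ goods from $J$. For $s=0$ it is a number $\psi$ that does not depend on $h$. Its three increments are $4-\pi_{(1)}$, then $h-\pi_{(2)}$, and then a number $\gamma\le1-\pi_{(3)}$ that does not depend on $h$. These increments decrease, so her contribution to $f$ is
$$\psi+(4-\pi_{(1)})^++(h-\pi_{(2)})^++\gamma^+.$$
The only term that involves $h$ depends on $w$ through $w_J$ alone, as required.

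In both cases, create one buyer with valuation $u_{h_y}+y$ for each $y\in[N]^J$, extending $y$ by zeros outside $J$. Give buyer $1$ the valuation $u_h+w$. Choose $h$ and all $h_y$ independently and uniformly from $\{2,3\}$. Exchanging $h$ with $h_{w_J}$ preserves the distribution, the function $f$ and her signature. With probability $\frac12$ the two indices differ, and then the exchange alters the correct answer. So the algorithm errs with probability at least $\frac14$. By averaging, this also holds for some fixed choice of $h$ and the $h_y$.
\end{proof}

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma \ref{lem:speyer}]
Let $Q$ be the set of goods. We use induction on $q$. A connected matroid on $q\ge2$ elements has no loops or coloops, so we may assume $1\le\kappa\le q-1$. For $q=2$, the two singletons must have equal utility, which defines one line.

For $q\ge3$, fix $e\in Q$ and suppose that $\Mat=\Mat_\kappa(u,z)$ is connected. By a theorem of Tutte (see \cite{Oxley}), at least one of $\Mat\setminus e$ and $\Mat/e$ is connected. Since $e$ is neither a loop nor a coloop, these minors are $\Mat_\kappa(u',z_{Q-e})$ and $\Mat_{\kappa-1}(u'',z_{Q-e})$, where $u'(X)=u(X)$ and $u''(X)=u(X+e)-u(e)$ are GS valuations on $Q-e$. By induction, $z_{Q-e}$ lies on one of at most
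$$\binom{q-3}{\kappa-1}+\binom{q-3}{\kappa-2}=\binom{q-2}{\kappa-1}$$
lines parallel to the all-ones vector. Moreover, the best $\kappa$-set that contains $e$ and the best one that avoids $e$ have equal utility. This determines $z_e$ from $z_{Q-e}$, and adding a constant to all coordinates of $z_{Q-e}$ adds the same constant to $z_e$. So each of these lines lifts to a single line in $\R^Q$.
\end{proof}

\end{document}
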